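# Fixed and Random Effects Selection in Mixed Effects Models with Arbitrary Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study maximum penalized likelihood (MPL) selection of fixed and random effects in normal, binomial and Poisson mixed models with canonical links and normal random effects. There are $n$ clusters and $N$ observations. Under design and identifiability conditions, with a fixed number of effects and suitable tuning, the smoothly clipped absolute deviation (SCAD) maximizer over a fixed neighborhood of the true parameter has the oracle property for every sequence of cluster sizes. The same holds for the global maximizer when $\log N=o(n)$, and this condition cannot be relaxed to $\log N=O(n)$. When no cluster dominates and both nonzero and zero variances are present, we give necessary and sufficient tuning rates for SCAD with a vanishing threshold and for the adaptive lasso (ALASSO). For models of bounded size satisfying the conditions uniformly, the SCAD result extends to $p$ fixed and $q$ random candidate effects with $\log\{N(p+q)\}=o(n)$.

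**Key words:** ALASSO; Boundary parameter; Mixed effects selection; Oracle property; SCAD; Unbalanced clusters.

## 1. Introduction

Ibrahim, Zhu, Garcia, and Guo (2011) select fixed and random effects together by penalizing the regression coefficients and the rows of the Cholesky factor of the random effects covariance matrix. Their Theorem 1 provides an MPL estimator that is sparse and asymptotically normal, with all parameters on the scale $n^{-1/2}$. This scale suits studies with a few observations per subject. In registries and multicenter studies, however, clusters with a handful of observations occur beside clusters with many thousands. The parameters are then estimated at different rates, and a few clusters may carry most of the information about whether a variance is zero.

Later work on selection goes in several directions. Bondell, Krishna, and Ghosh (2010), Fan and Li (2012), and Chen, Wang, and Yu (2026) treat linear mixed models. For generalized linear mixed models, Hui, Müller, and Welsh (2017a) let the number of fixed effects grow more slowly than $n$. Hui, Müller, and Welsh (2017b) use penalized quasi-likelihood with growing cluster sizes. Rashid et al. (2020) allow many candidate effects with a fixed number of large clusters. Yoshida and Yoshida (2022) develop general theory for penalized estimation on a boundary.

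For unpenalized estimation with large clusters, Jiang, Wand, and Bhaskaran (2022) obtain the different rates under restrictions on the growth of the clusters. Gao, Mo, and Lyu (2026) remove the restriction on relative growth for random intercept models. They require a positive variance and a diverging minimum cluster size. To our knowledge, no earlier result gives the oracle property for joint selection in generalized linear mixed models with unrestricted cluster sizes.

This article makes three contributions, for the three response families above and under Conditions (C1)–(C3) of Section 3. These ask for bounded and nondegenerate designs, and for identifiability from boundedly many observations per cluster.

1. With a fixed number of effects, suitably tuned SCAD has the oracle property on a fixed neighborhood of the truth, with no condition on the cluster sizes. The main step shows that the likelihood ratio is bounded in probability at a singular covariance matrix, even if a few clusters dominate. The result is global if $\log N=o(n)$.
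2. When no cluster dominates and both nonzero and zero variances are present, we determine the admissible tuning rates exactly. In this case SCAD, scaled by $n$ as in Ibrahim et al. (2011), has the oracle property for some $\lambda\to0$ if and only if $N=o(n^2)$. The ALASSO threshold depends on the effective number of clusters.
3. If the model size is bounded and the conditions hold uniformly over submodels, SCAD tolerates $\exp\{o(n)\}$ candidate effects together with arbitrary cluster sizes up to $\exp\{o(n)\}$.

Section 2 defines the model and the estimators. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Mixed Effects Selection with Unequal Clusters

### 2.1 Model Formulation

The clusters are independent and are labeled so that their sizes satisfy $n_1\ge\dots\ge n_n\ge1$. Sizes and covariates are nonrandom and may change with $n$. Put
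$$N=\sum_i n_i,\qquad N_2=\sum_i n_i^2,\qquad N_2(K)=\sum_i\min(n_i,n_K)^2 .$$
The ratio $n_e=N^2/N_2$ is the effective number of clusters in the sense of Kish (1965).

Given $u_i$, the entries of $y_i$ are independent. They are normal, binomial with a bounded number of trials, or Poisson. The link is canonical and the linear predictor is
$$T_ia_i,\qquad a_i=B_i\beta+u_i,\qquad u_i\sim N(0,D).\tag{1}$$
Here $T_i$ holds the covariates measured within cluster $i$, and $B_i$ holds cluster-level covariates. Column $j$ of $B_i$ vanishes outside one row $k(j)$, which does not depend on $i$. The vector $\beta$ has $p$ entries. The matrix $D$ is positive semidefinite and vanishes outside its leading $q\times q$ block $\Gamma\Gamma^T$.

Thus $X_i=T_iB_i$ is the fixed effects design, and $Z_i$ consists of the first $q$ columns of $T_i$. The choice $B_i=I$ gives the predictor $X_i\beta+Z_i\Gamma b_i$ of Ibrahim et al. (2011).

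For normal responses we append the error variance $\sigma^2$ to both $\beta$ and $a_i$, as an unpenalized coordinate with no random part. The matrix $B_i$ then gains a diagonal entry 1. In all cases $\theta=(\beta,D)$, the marginal density of $y_i$ is $f_i(\theta)$, and $\ell=\sum_i\ell_i$ with $\ell_i=\log f_i$.

### 2.2 The Penalized Likelihood

Let $g_1(\theta),\dots,g_{p+q}(\theta)$ be the effect sizes $|\beta_j|$ and $\|\gamma_k\|=D_{kk}^{1/2}$, where $\gamma_k$ is row $k$ of $\Gamma$. The MPL estimator $\hat\theta$ maximizes
$$PL(\theta)=\ell(\theta)-\sum_jP_j\{g_j(\theta)\}.\tag{2}$$
This criterion depends on $\Gamma$ only through $D$, so the order of the random effects is immaterial.

For SCAD (Fan and Li, 2001), $P_j=\tau\phi_\lambda$, where $\phi_\lambda(0)=0$ and
$$\phi_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$$
for a fixed $a>2$. Ibrahim et al. (2011) take $\tau=n$. We leave this multiplier free, and $\tau=N$ will be a useful choice.

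For ALASSO (Zou, 2006), $P_j(x)=n\lambda x/g_j(\tilde\theta)$. Here $\tilde\theta$ maximizes $\ell$ over the set on which (2) is maximized. An effect with $g_j(\tilde\theta)=0$ is held at zero.

### 2.3 Penalty Parameter Selection Procedure

The tuning values may be chosen from any candidate set by minimizing
$$IC=-2\ell(\hat\theta)+c_n\,\#\{j:g_j(\hat\theta)\ne0\}.\tag{3}$$
This is an observed data criterion of the type studied by Wang, Li, and Tsai (2007).

## 3. Theoretical Results

The true value $\theta^*$ is fixed. Let the first $q_1$ random effects be those with positive variance. Subscript 1 refers to these coordinates of $a_i$, and subscript 2 to all the others. Call $\beta_j$ *slow* if $k(j)\le q_1$ and *fast* otherwise; $\sigma^2$ is fast.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $c$ and $C$ for positive constants, and $x_n\ll x_n'$ for $x_n/x_n'\to0$. We assume the following.

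**(C1)** The entries of $T_i$ and $B_i$ are uniformly bounded. The parameter space $\Theta$ restricts $\beta$ to a compact box, with $\sigma^2$ bounded away from zero, and requires $0\preceq D\preceq C_0I$. The point $\beta^*$ is interior to the box, and $0\prec D_{11}^*\prec C_0I$.

**(C2)** For some constants $m_0$ and $k_0$, we have $T_i^TT_i\succeq cn_iI$ whenever $n_i\ge m_0$, and $\sum_{i\le k}B_i^TB_i\succeq ckI$ for $k_0\le k\le n$.

**(C3)** One can retain a bounded number of observations from each cluster so that the reduced data have two properties for large $n$. Their average Fisher information at $\theta^*$, in the coordinates $(\beta,D)$, is at least $cI$. For each $\epsilon>0$, the average squared Hellinger distance between their laws at $\theta$ and $\theta^*$ is bounded away from zero on $\{\theta\in\Theta:|\theta-\theta^*|\ge\epsilon\}$.

For bounded clusters, (C2) is automatic on taking $T_i=X_i$ and $B_i=I$, and (C3) is the usual identifiability and information condition. The information is taken in $D$ because it is singular in $\Gamma$ when a variance is zero (Ekvall and Bottai, 2022; Guédon, Baey, and Kuhn, 2023).

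For a direction $\Delta=(h,H)$, put $\delta_i=B_ih$ and
$$\|\Delta\|_i^2=|\delta_{i1}|^2+|H_{11}|^2+n_i(|\delta_{i2}|^2+|H_{21}|^2)+n_i^2|H_{22}|^2,\qquad \mathcal J(\Delta)=\sum_i\|\Delta\|_i^2 .$$
Let $\theta_{(1)}$ collect the free parameters of the true submodel. We say that $\hat\theta$ has the *oracle property* if the following hold.

(i) *Rate:* $\mathcal J(\hat\theta-\theta^*)=O_p(1)$.

(ii) *Sparsity:* with probability tending to one, $g_j(\hat\theta)=0$ exactly when $g_j(\theta^*)=0$.

(iii) *Asymptotic normality:* $\hat F(\hat\theta_{(1)}-\theta^*_{(1)})\to N(0,I)$ in distribution. Here $\hat F$ is the upper triangular Cholesky factor of the observed information for $\theta_{(1)}$ at $\hat\theta$.

By (C2), property (i) gives the rate $n^{-1/2}$ for all parameters. It gives $N^{-1/2}$ for the fast ones if $B_i=I$ or $n_1/N\to0$. The norming in (iii) follows Fahrmeir and Kaufmann (1985).

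The tuning conditions are
$$\text{SCAD:}\qquad \lambda\to0,\qquad\tau\lambda^2\to\infty,\qquad\tau\lambda\gg N^{1/2};\tag{4}$$
$$\text{ALASSO:}\qquad N^{1/2}/N_2(K)^{1/4}\ll n\lambda\ll n^{1/2}\quad\text{for every fixed }K.\tag{5}$$

**Theorem 1.** *Let $p$ and $q$ be fixed, assume (C1)–(C3), and let $n\to\infty$ with arbitrary cluster sizes. There is a fixed closed neighborhood $U$ of $\theta^*$ in $\Theta$ with the following properties.*

*(a) $\sup_U\ell-\ell(\theta^*)=O_p(1)$.*

*(b) Under (4) or (5), respectively, every maximizer of $PL$ over $U$ has the oracle property. With probability tending to one, the SCAD maximizer also maximizes $\ell$ over the true submodel within $U$.*

*(c) Suppose in addition that $\log N=o(n)$ and, for SCAD, that $\tau\lambda^2=o(n)$. Then (b) holds for every global maximizer over $\Theta$.*

The SCAD conditions can always be met. With $\tau=N$, any $\lambda$ such that $1\ll N^{1/2}\lambda\ll n^{1/2}$ satisfies both (4) and $\tau\lambda^2=o(n)$. The range (5) can be empty when a few clusters are overwhelmingly large. The next theorem shows that both ranges are exact when no cluster dominates.

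**Theorem 2.** *In the setting of Theorem 1, suppose that $1\le q_1<q$ and $n_1^2/N_2\to0$. Consider maximizers over $U$.*

*(a) SCAD with $\lambda\to0$ has the oracle property if and only if $\tau\lambda^2\to\infty$ and $\tau\lambda\gg N^{1/2}$. Both conditions are necessary for sparsity alone.*

*(b) ALASSO has the oracle property if and only if $n_e^{1/4}\ll n\lambda\ll n^{1/2}$.*

For $\tau=n$, part (a) requires $N^{1/2}/n\ll\lambda\ll1$. This range is nonempty exactly when the mean cluster size is $o(n)$. In part (b), the lower limit exceeds the requirement $n\lambda\to\infty$ that suffices in ordinary regression (Zou, 2006). The reason is that the pilot estimate of a zero standard deviation has order $N_2^{-1/4}$, while the scores for the corresponding covariances have order $N^{1/2}$.

We now let $p$ and $q$ grow. Put $\omega=\log\{N(p+q)\}$. Let $\omega'=\omega$ for normal and binomial responses. For Poisson responses let $\omega'=\{N(p+q)\}^{\epsilon}$, for any fixed $\epsilon>0$.

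**Theorem 3.** *Fix $s_0$. Suppose that the true submodel has at most $s_0$ effects, with fixed values, and satisfies (C1)–(C3). Suppose that (C1) and (C3) hold uniformly over the submodels obtained by adding at most $s_0$ effects to it. If*
$$\lambda\to0,\qquad\omega\ll\tau\lambda^2\ll n,\qquad\tau\lambda\gg N^{1/2}\omega',\tag{6}$$
*then every global SCAD maximizer among parameters with at most $s_0$ nonzero effects has the oracle property.*

Values satisfying (6) exist whenever $\omega=o(n)$: take $\tau\lambda^2=(n\omega)^{1/2}$ and $\lambda$ small enough. For normal and binomial responses with $\omega=o(n^{1/2})$, one may take $\tau=N$ and $\omega\ll N^{1/2}\lambda\ll n^{1/2}$.

**Corollary 1.** *In the setting of Theorem 1(c), suppose that the candidate tuning values include a sequence satisfying its conditions, and that $1\ll c_n\ll n$. Then minimizing (3) selects the true model with probability tending to one. The same holds in the setting of Theorem 3 if $\omega\ll c_n\ll n$.*

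## 4. Examples

Conditions (C1)–(C3) are assumed in the first two examples, with $p$ and $q$ fixed.

*Equal clusters.* Let $n_i=m$, where $m$ may grow at any rate, and let $1\le q_1<q$. By Theorem 2, SCAD with $\tau=n$ and $\lambda\to0$ requires exactly $\lambda\gg(m/n)^{1/2}$. ALASSO requires exactly $n^{-3/4}\ll\lambda\ll n^{-1/2}$, whatever $m$ is.

*Zipf sizes.* Let $n_i\asymp n/i$. A positive fraction of the clusters are bounded, while the largest has order $n$. Here $N\asymp n\log n$ and $N_2(K)\asymp n^2$. Theorem 1(c) applies to SCAD with $\tau=n$ when $(\log n/n)^{1/2}\ll\lambda\ll1$. It applies to ALASSO when $(\log n)^{1/2}\ll n\lambda\ll n^{1/2}$.

*Sharpness of $\log N=o(n)$.* Take the normal model $y_{ij}=\beta+u_i+e_{ij}$ with $D^*>0$. Let $n_1=\lceil e^{bn}\rceil$ and $n_i=2$ for $i\ge2$. Conditions (C1)–(C3) hold, with two observations retained per cluster.

With probability bounded away from zero, the point $(\beta,D,\sigma^2)=(\bar y_1,0,\sigma^{*2})$ belongs to $\Theta$. At this point $\ell_1$ exceeds $\ell_1(\theta^*)$ by at least $\frac12\log(1+n_1D^*/\sigma^{*2})\ge bn/2-C$. The other clusters lose at most $C\sum_{i\ge2}(1+|y_i|^2)$. This is at most $C'n$ with probability tending to one, where $C'$ does not depend on $b$.

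Take $b>2C'$ and $\tau\lambda^2=o(n)$. By Theorem 1(a), the global SCAD maximizer lies outside $U$ with probability bounded away from zero. It is therefore inconsistent, although $\log N=O(n)$.

## 5. Discussion

Under (C1)–(C3), imbalance does not prevent oracle selection by SCAD, but it changes how the penalty must be scaled. The multiplier $N$ always leaves an admissible range for $\lambda$, whereas the multiplier $n$ may not.

The results concern exact maximizers, and they do not cover the convergence of a Monte Carlo EM algorithm. Corollary 1 uses the observed data likelihood, and we make no claim about the $IC_Q$ criterion. The nonzero effects are fixed, and $D_{11}^*$ is nonsingular. In large clusters, (C2) allows cluster-level covariates as fixed effects but excludes random slopes that are collinear with the intercept. Theorem 3 requires a bounded model size.

## Appendix: Proofs

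Probabilities and expectations refer to $\theta^*$ unless a subscript says otherwise. The $L^r(P_\theta)$ norm is $\|\cdot\|_{\theta,r}$. Put
$$R_i=f_i(\theta)/f_i(\theta^*),\qquad d_i^2=E(R_i^{1/2}-1)^2,\qquad I_i(\Delta)=E\{\partial_\Delta\ell_i(\theta^*)\}^2 .$$
When a point $\theta$ is under discussion, $\Delta=\theta-\theta^*$. The slow and fast parts of $h$ are $h_S$ and $h_F$. The letter $z$ denotes a standard normal vector.

The letter $\xi$ denotes a positive $O_p(1)$ variable that does not depend on $\theta$ and may change between occurrences. Inequalities containing $\xi$ hold with probability tending to one. Each conclusion need only be proved along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely.

Write $A=D_{21}D_{11}^{-1}$ and $V=D_{22}-AD_{11}A^T$. Let $U$ be the intersection of $\Theta$ with a closed ball about $\theta^*$. Take the ball so small that on $U$:

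- the nonzero effects stay away from zero, and $D_{11}\succeq D_{11}^*/2$;
- the only constraint of $\Theta$ that can bind is $D\succeq0$;
- $|A|\le1/2$ and $|\delta_i|\le c_1/2$, where $c_1$ is the constant in (A.13), which does not depend on $U$.

### A.1 Derivative Bounds for Every Cluster Size

Put $M_i=D+I/n_i$ and
$$\|\Delta\|_{i,\theta}=|M_i^{-1/2}\delta_i|+|M_i^{-1/2}HM_i^{-1/2}|.$$

**Lemma 1.** *Under (C1), for fixed $k\ge1$ and $r\ge2$, uniformly in $i$ and $\theta\in\Theta$,*
$$\|\partial_{\Delta_1}\cdots\partial_{\Delta_k}f_i/f_i\|_{\theta,r}\le C\prod_j\|\Delta_j\|_{i,\theta}.\tag{A.1}$$
*For any set $\mathcal I$ of clusters,*
$$\Big\|\sum_{i\in\mathcal I}\partial_{\Delta_1}\cdots\partial_{\Delta_k}\ell_i\Big\|_{\theta,r}\le C\prod_j\Big(\sum_{i\in\mathcal I}\|\Delta_j\|_{i,\theta}^2\Big)^{1/2}.\tag{A.2}$$

*Proof.* Drop $i$, and put $m=n_i$ and $\mu=B_i\beta$. Let $L(a)$ be the conditional density of $y$, so that $f=E_zL(\mu+D^{1/2}z)$. For fixed $y$, all derivatives of $L$ are bounded. The heat equation (Price, 1958) therefore gives
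$$\partial_Hf=\tfrac12\sum_{j,l}H_{jl}\,\partial_{\mu_j}\partial_{\mu_l}f,\tag{A.3}$$
and all derivatives extend continuously to singular $D$.

Diagonalize $M^{-1/2}HM^{-1/2}$, with eigenvalues $\kappa_l$. This writes $\partial_H$ as $\frac12\sum_l\kappa_l\partial_{v_l}^2$, where the $v_l$ are directions in $\mu$ with $v_l^TM^{-1}v_l=1$. It is thus enough to bound derivatives in $\mu$ along directions $v_1,\dots,v_k$ normalized in this way.

We split each shift between the conditional density and the random effect, as in a partially noncentered parametrization (Papaspiliopoulos, Roberts, and Sköld, 2007). Put $x_j=M^{-1}v_j$. Then $v_j=Dx_j+x_j/m$ and $|D^{1/2}x_j|^2+|x_j|^2/m=1$. With $\varphi$ the standard normal density,
$$f\Big(\mu+\sum_jt_jv_j\Big)=\int L\Big(\mu+\sum_j\frac{t_jx_j}m+D^{1/2}z\Big)\,\varphi\Big(z-\sum_jt_jD^{1/2}x_j\Big)\,dz .$$
The integrand is a joint density $\psi_t(y,z)$. At $t=0$ we have $\partial^kf/f=E_\theta(\partial^k\psi/\psi\mid y)$, and $\partial^k\psi/\psi$ is a polynomial in the derivatives of $\log\psi$.

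The derivatives of $\log\varphi$ have bounded moments. Given $z$, a first derivative of $\log L$ is a sum of $m$ independent centered terms of size $m^{-1/2}$. A derivative of order $l\ge2$ is a sum of $m$ terms of size $m^{-l/2}$. In both cases each conditional moment is at most $Ce^{C|z|}$. Jensen's inequality now proves (A.1).

By Hölder's inequality, the bound (A.1) also holds for the derivatives of $\ell_i$. For $k=1$, the terms in (A.2) are independent and centered, and the Marcinkiewicz–Zygmund inequality applies. For $k\ge2$, use the triangle and Cauchy–Schwarz inequalities. ∎

Clearly $\|\cdot\|_{i,\theta^*}\asymp\|\cdot\|_i$. On $U$, the inequality $x_1^TD_{11}x_1\le2x^TDx+2x_2^TD_{22}x_2$ gives $D^*+I/n_i\preceq C(1+n_i|D_{22}|)M_i$. Hence
$$\|\cdot\|_{i,\theta}\le C(1+n_i|D_{22}|)\|\cdot\|_i\ \text{ on }U,\qquad\|\cdot\|_{i,\theta}\le Cn_i|\cdot|\ \text{ on }\Theta.\tag{A.4}$$
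Apply Taylor's formula to $f_i^{1/2}$ in $L^2$, and use (A.1) and (A.4) along the segment from $\theta^*$ to $\theta$. For $\theta\in U$ with $\|\Delta\|_i\le1$, this yields
$$\|R_i^{1/2}-1-\tfrac12\partial_\Delta\ell_i(\theta^*)\|_{\theta^*,2}\le C\|\Delta\|_i^2.\tag{A.5}$$

### A.2 One Large Cluster

Consider any sequence of clusters with $m=n_i\to\infty$, and drop $i$. Let $a^*=B\beta^*+u$ be the realized coefficient vector, and put
$$\Psi(t)=L(a^*+m^{-1/2}t)/L(a^*),\qquad S=\nabla\log\Psi(0),\qquad J=\operatorname{var}(S\mid u).$$
By (C1) and (C2), $S$, $J$ and $J^{-1}$ are $O_p(1)$. Define
$$W=S_2-J_{21}J_{11}^{-1}S_1,\qquad G=J_{22}-J_{21}J_{11}^{-1}J_{12},\qquad\Lambda(s)=\exp(s^TW-s^TGs/2).$$
By the Arzelà–Ascoli theorem, along a subsequence $G$ converges locally uniformly to a positive definite function of $u_1$. By Lyapunov's theorem, $W$ given $u_1$ is asymptotically $N(0,G)$.

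Let $p_\theta$ be the $N(\mu_1,D_{11})$ density, and put $s=m^{1/2}\{\delta_2+A(u_1-\delta_1)\}$. Let $\partial_k^{\rm sc}$ be the derivative at $t=1$ along the curve that multiplies row $k$ of $\Gamma$ by $t$.

**Lemma 2.** *(a) Uniformly on $U$,*
$$R\le\xi/(1+|s|+|mV|^{1/2}).\tag{A.6}$$

*(b) Uniformly on $U$, $|\partial R/\partial\beta_j|\le\xi m^{1/2}$, and $|\partial_k^{\rm sc}R|\le\xi(mD_{kk})^{1/2}$ for $k>q_1$. If $\beta_j$ is slow and $D_{22}=0$, then $|\partial R/\partial\beta_j|\le\xi$.*

*(c) For nonrandom $\theta\in U$ with $\|\Delta\|_i$ bounded,*
$$R=(p_\theta/p_{\theta^*})(a_1^*)\,E_z\Lambda\{s+(mV)^{1/2}z\}+o_p(1).$$

*(d) For nonrandom directions with $\|\Delta\|_i$ bounded,*
$$\partial_\Delta\ell_i(\theta^*)=\partial_\Delta\log p_{\theta^*}(a_1^*)+m^{1/2}(\delta_2+H_{21}D_{11}^{*-1}u_1)^TW+\tfrac m2\operatorname{tr}\{H_{22}(WW^T-G)\}+o_p(1).$$

*Proof.* We first show that
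$$\Psi(t)+|\nabla\Psi(t)|+|\nabla^2\Psi(t)|\le\xi e^{-|t_1|-|t_2|}.\tag{A.7}$$
For binomial and Poisson responses, $\log\Psi=t^TS-b(t)$ with $b$ convex, $b(0)=0$ and $\nabla b(0)=0$. On $|t|\le m^{1/2}$ we have $\nabla^2b\succeq I/\xi$. Convexity then gives $b(t)\ge\min(|t|^2,m^{1/2}|t|)/\xi$ for all $t$.

Also $|\nabla b|+|\nabla^2b|\le\xi(1+|t|+b)$. For the binomial this holds because the variance function is bounded. For the Poisson it follows from $|e^x-1|\le|x|+(e^x-1-x)$. The left side of (A.7) is therefore at most $\xi(1+|t|)^2\exp(t^TS-b/2)$, and (A.7) follows because $m\to\infty$.

For normal responses, $\sigma^2$ stays in its compact range. Expanding the quadratic form gives $\log\Psi\le\xi|t|-c|t|^2$, and the first two derivatives of $\log\Psi$ are at most $\xi(1+|t|)^2$. So (A.7) holds here too.

In all cases, Taylor's formula shows that $\Psi(t)-\exp(t^TS-t^TJt/2)$ and its first two derivatives are $o_p(1)$ uniformly on compact sets.

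Conditioning on $a_1$ gives
$$\frac{m^{q_1/2}f(\theta)}{L(a^*)}=\int p_\theta(a_1^*+m^{-1/2}t_1)\,E_z\Psi\{t_1,\ s+At_1+(mV)^{1/2}z\}\,dt_1.\tag{A.8}$$
At $\theta^*$ this is at least $1/\xi$. By (A.7) and $|A|\le1/2$, it is at most $\xi E_z\exp\{-|s+(mV)^{1/2}z|\}$ on $U$. A scalar $Y\sim N(x,v^2)$ satisfies $Ee^{-|Y|}\le C/(1+|x|+|v|)$. Projecting on $s$ and on the leading eigenvector of $V$ proves (a).

For (b), differentiate $L$ under the integral. This replaces $\Psi$ in (A.8) by a bounded multiple of an entry of $m^{1/2}\nabla\Psi$. For $\partial_k^{\rm sc}$ there is the further factor
$$\{A(a_1-\mu_1)+V^{1/2}z\}_k,$$
whose absolute value is at most $CD_{kk}^{1/2}(|a_1-\mu_1|+|z|)$. Since $p_\theta(a_1)|a_1-\mu_1|$ is bounded, the first two bounds follow from (A.7). For the last bound, $f=\int p_\theta(a_1)L(a_1,\mu_2)\,da_1$, and we differentiate $p_\theta$ instead.

The integral of $\exp(t^TS-t^TJt/2)$ over $t_1$ is proportional to $\Lambda(t_2)$. Dominated convergence in (A.8) gives (c). For (d), use (A.3) and the representation $f=\int p_\theta(a_1)L(a_1,\mu_2)\,da_1$ at $D=D^*$. Derivatives in $\mu_1$ act on $p_\theta$, and derivatives in $\mu_2$ act on $L$. Dominated convergence applies again, with $\nabla\Lambda(0)=W$ and $\nabla^2\Lambda(0)=WW^T-G$. ∎

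**Lemma 3.** *For large $n$,*
$$\sum_iI_i(\Delta)\ge c\mathcal J(\Delta),\qquad\sum_id_i^2\ge cn|\Delta|^2\ \text{ on }\Theta,\qquad\sum_id_i^2\ge c\sum_i\min(1,\|\Delta\|_i^2)\ \text{ on }U.$$

*Proof.* We first show that there is an $m_1$ such that, whenever $n_i\ge m_1$,
$$I_i(\Delta)\ge c\|\Delta\|_i^2,\qquad d_i^2\ge c\min(1,\|\Delta\|_i^2)\ \text{ on }U.\tag{A.9}$$

Take a sequence with $m\to\infty$ and $\|\Delta\|_i=1$. Along a subsequence, $(\delta_1,H_{11},m^{1/2}\delta_2,m^{1/2}H_{21},mH_{22})$ has a nonzero limit. By Lemma 2(d), the score converges in law to a quadratic polynomial in a vector $W$ that is nondegenerate normal given $u_1$.

Suppose this polynomial were zero almost surely. Its quadratic part would force the last component of the limit to vanish. Its linear part would force the third and fourth to vanish, and the remaining normal score would force the first two to vanish. This is a contradiction. Fatou's lemma gives $\liminf I_i(\Delta)>0$, which proves the first bound in (A.9).

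By (A.5), the second bound follows when $\|\Delta\|_i\le\epsilon_0$, for a small constant $\epsilon_0$. It remains to exclude a sequence with $m\to\infty$, $\|\Delta\|_i\ge\epsilon_0$ and $d_i\to0$. Along such a sequence $R\to1$ in probability. We may assume that $\delta_1$ and $H_{11}$ converge.

Suppose $\|\Delta\|_i\to\infty$. Then the triple $m^{1/2}(\delta_2,A,V^{1/2})$ diverges, and we may assume that its direction converges. A nonzero affine function of $u_1$ vanishes with probability zero. Hence $|s|+|mV|^{1/2}\to\infty$ in probability, and (A.6) gives $R\to0$, a contradiction.

Otherwise we may assume that the triple converges. Given $u_1$, the expectation in Lemma 2(c) is the density of $N\{Gs,G+G(mV)G\}$ with respect to $N(0,G)$, evaluated at $W$. Since the limit of $R$ equals one, integrating out $W$ shows that $p_\theta\to p_{\theta^*}$. The two normal laws must then agree in the limit for almost every $u_1$, so the triple tends to zero. Thus $\|\Delta\|_i\to0$, again a contradiction. This proves (A.9).

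Discarding observations cannot increase information or Hellinger distance; compare the subset argument of Jiang (2013). So (C3) gives $\sum_iI_i(\Delta)\ge cn|\Delta|^2$. Near $\theta^*$, (C3) and (A.5) for the reduced data give $\sum_id_i^2\ge cn|\Delta|^2$. Elsewhere on $\Theta$, this bound follows from the second part of (C3). Clusters with $n_i<m_1$ satisfy $\|\Delta\|_i\le C|\Delta|$. Combining these facts with (A.9) completes the proof. ∎

### A.3 The Likelihood Ratio

The next lemma adapts the method of Ibragimov and Has'minskii (1981), with a Sobolev inequality as in Yoshida (2011). Write $R_{\mathcal I}=\prod_{i\in\mathcal I}R_i$ and $\ell_{\mathcal I}=\log R_{\mathcal I}$.

**Lemma 4.** *Let a compact convex set $\Omega\subset\mathbb R^k$ smoothly parametrize part of $\Theta$. Suppose that its volume is at least $c$ and its diameter is at most $2M$, where $M\ge1$. Let $w$ be nonrandom and Lipschitz, with $w\le\frac14\sum_{\mathcal I}d_i^2+C$. Let $X$ be a random $C^1$ function, and put $r=k+1$. Then*
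$$E\sup_\Omega R_{\mathcal I}^{3/4}e^w|X|^r\le CM^\alpha\sup_\Omega\big\||X|(1+|\nabla\ell_{\mathcal I}|+|\nabla w|)+|\nabla X|\big\|_{\theta,2r}^r,$$
*where $\alpha$ depends only on $k$.*

*Proof.* For a Lipschitz function $g$ with mean $\bar g$ on $\Omega$, Lemma 7.16 of Gilbarg and Trudinger (1983) states that
$$|g(x)-\bar g|\le\frac{(\operatorname{diam}\Omega)^k}{k\operatorname{vol}\Omega}\int_\Omega|x-x'|^{1-k}|\nabla g(x')|\,dx'.$$
Since $r>k$, Hölder's inequality bounds $\sup|g|^r$ by a constant times a power of $M$ times $\int(|g|^r+|\nabla g|^r)$. Apply this to $g=(R_{\mathcal I}^{3/4}e^w)^{1/r}X$. For any $Y$, the Cauchy–Schwarz inequality gives
$$E(R_{\mathcal I}^{3/4}|Y|)\le\{E(R_{\mathcal I}Y^2)\}^{1/2}(ER_{\mathcal I}^{1/2})^{1/2}.$$
Here, as in all our applications, $X$ and $Y$ are understood to depend only on the data in $\mathcal I$, so the first factor is $\|Y\|_{\theta,2}$. The second is $\prod_{\mathcal I}(1-d_i^2/2)^{1/2}\le Ce^{-w}$. ∎

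Below, $\alpha$ denotes exponents that depend only on the dimension. Take $\Omega=\Theta$, $X=1$ and $w=cn|\Delta|^2$. Lemmas 1, 3 and 4, together with (A.4), give
$$P\Big[\sup_\Theta\{\ell(\theta)-\ell(\theta^*)+cn|\Delta|^2\}>x\Big]\le CN^\alpha e^{-3x/4}.\tag{A.10}$$
This bounds the log likelihood ratio only by $O_p(\log N)$. To remove the logarithm on $U$, we treat the largest clusters separately and use their decay in (A.6).

Pass to a subsequence along which each $n_i$, for fixed $i$, is eventually constant or tends to infinity. For fixed $K\ge k_0$, let $\mathcal T=\{i\le K:n_i\to\infty\}$, and let $\mathcal B$ contain the other clusters. Put
$$\bar m=\max(n_K,\max_{\mathcal B}n_i),\qquad\bar N=\sum_i\min(n_i,\bar m),\qquad\bar N_2=\sum_i\min(n_i,\bar m)^2.$$
Then $\bar m\le\bar N_2^{1/2}\le\bar N\le N$ and $\bar N_2\ge N_2(K)$. Either $\bar m=n_K\to\infty$ or $\bar m$ is bounded. Define
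$$\|\Delta\|_{\mathcal B}^2=n(|h_S|^2+|H_{11}|^2)+\bar N(|h_F|^2+|H_{21}|^2)+\bar N_2|H_{22}|^2,$$
$$w(\theta)=n|\Delta|^2+\sum_{i\in\mathcal B}\min(1,\|\Delta\|_i^2),\qquad\zeta(\theta)=1+\bar m^{1/2}(|h_F|+|D_{22}|^{1/2}).$$
Constants other than $\alpha$ and $c_1$ may now depend on $K$. We have
$$\sum_{i\in\mathcal B}\|\Delta\|_i^2\le C\|\Delta\|_{\mathcal B}^2,\qquad\|\Delta\|_{\mathcal B}^2\le C\zeta^4(1+w)\ \text{ on }U.\tag{A.11}$$
The first bound is immediate. For the second, note that $\sum_i\min(n_i,\bar m)B_i^TB_i\succeq c\bar NI$. This follows from (C2) by summation by parts when $\bar m=n_K$, and directly when $\bar m$ is bounded.

So $\|\Delta\|_{\mathcal B}^2$ is at most a constant times $\mathcal J(\Delta)$ computed with the sizes capped at $\bar m$. Each term of that sum is at most $C\zeta^4$. The terms in $\mathcal B$ are therefore at most $C\zeta^4\min(1,\|\Delta\|_i^2)$, and there are at most $K$ other terms. This proves (A.11).

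**Lemma 5.** *For each $\epsilon>0$ there is a $K$ such that, outside an event of probability at most $\epsilon+o(1)$, all $\theta\in U$ satisfy*
$$\ell(\theta)-\ell(\theta^*)\le\xi-cw-\log\zeta+\min\big(0,\min_{i\in\mathcal T}\log R_i\big).$$

*Proof.* Use the coordinates in which $\|\cdot\|_{\mathcal B}$ is Euclidean, and let $\Omega_M=\{\theta\in U:\|\Delta\|_{\mathcal B}\le M\}$ for $M\ge1$. This set is convex. With $x=\bar N^{1/2}H_{21}$ and $Y=\bar N_2^{1/2}H_{22}$, restricted to the candidate random effects, the constraint $D\succeq0$ reads
$$Y\succeq(\bar N_2^{1/2}/\bar N)\,xD_{11}^{-1}x^T.$$
The scalar factor is at most one, so $\Omega_M$ contains a ball of fixed radius.

On $\Omega_M$ we have $n_i|D_{22}|\le M$ for $i\in\mathcal B$. By (A.2), (A.4) and (A.11), the derivatives of $\ell_{\mathcal B}$ of order $j$ have $L^r(P_\theta)$ norms at most $CM^j$, for each fixed $r$. Also $|\nabla w|\le CM$, and Lemma 3 gives $\sum_{\mathcal B}d_i^2\ge cw-2K$. Lemma 4 yields
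$$E\sup_{\Omega_M}R_{\mathcal B}^{3/4}e^{cw}\le CM^\alpha.$$
Summing over $M=1,2,4,\dots$ shows that $\sup_UR_{\mathcal B}^{3/4}e^{cw}(1+\|\Delta\|_{\mathcal B})^{-\alpha-1}$ has bounded mean. By (A.11), after adjusting $c$ and $\alpha$,
$$\ell_{\mathcal B}\le\xi-cw+\alpha\log\zeta\quad\text{on }U,\tag{A.12}$$
where $\alpha$ does not depend on $K$. If $\bar m$ is bounded, so is $\zeta$, and the lemma follows because $R_i\le\xi$ for $i\in\mathcal T$.

Suppose $n_K\to\infty$, and put $x_i=\delta_{i2}+Au_{i1}$. The average $K^{-1}\sum_{i\le K}|x_i|^2$ is a quadratic form in $(h_F,A)$. By (C2), its mean is at least $c(|h_F|+|A|)^2$, and its coefficients have variances $O(1/K)$. Moreover,
$$K^{-1}\sum_{i\le K}|x_i|^4\le C(|h_F|+|A|)^4\,K^{-1}\sum_{i\le K}(1+|u_i|^4).$$
These constants do not depend on $K$. Apply the law of large numbers, and then the Paley–Zygmund inequality to the uniform distribution on $\{1,\dots,K\}$. There is a $c_1>0$, free of $K$ and $\epsilon$, such that for large $K$, with probability at least $1-\epsilon$,
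$$\#\{i\le K:|x_i|\ge c_1(|h_F|+|A|)\}\ge c_1K\quad\text{for all }(h_F,A).\tag{A.13}$$
Recall that $|\delta_{i1}|\le c_1/2$ and $D_{22}=V+AD_{11}A^T$. Hence (A.6) gives $R_i\le\xi/\zeta$ for each index counted in (A.13). For any $i_0\in\mathcal T$, it follows that
$$\sum_{i\in\mathcal T\setminus\{i_0\}}\log R_i\le\xi-(c_1K-1)\log\zeta.$$
Choose $K$ with $c_1K\ge\alpha+2$. Adding (A.12) and $\log R_{i_0}$, which is itself at most $\xi$, proves the lemma. ∎

### A.4 Local Expansions

We need expansions in two cases.

- **Case A:** the true submodel, with arbitrary cluster sizes. The coordinates are $v=F_0\Delta$, where $F_0$ is the upper triangular Cholesky factor with $|v|^2=\mathcal J(\Delta)$.
- **Case B:** the full model, with $n_1^2/N_2\to0$. The coordinates are $v=(n^{1/2}h_S,\,n^{1/2}H_{11},\,N^{1/2}h_F,\,N^{1/2}H_{21},\,N_2^{1/2}H_{22})$.

In Case B we have $N_2/N^2\le n_1/N\le n_1/N_2^{1/2}\to0$. Summation by parts in (C2) gives $\sum_in_iB_i^TB_i\succeq c(N-k_0n_1)I$. Hence $\mathcal J(\Delta)\asymp\|\Delta\|_{\mathcal B}^2\asymp|v|^2$.

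**Lemma 6.** *In both cases, along a subsequence,*
$$\ell(\theta)-\ell(\theta^*)=v^TS_n-\tfrac12v^T\Sigma_nv+o_p(1).$$
*The remainder and its first two derivatives are uniformly $o_p(1)$ over bounded sets of admissible $v$. The quantities $S_n$, $\Sigma_n$ and $\Sigma_n^{-1}$ are $O_p(1)$. If $\Sigma_n=F_1^TF_1$ is the Cholesky factorization, then $F_1^{-T}S_n\to N(0,I)$. If $n_1^2/N_2\to0$, then $\Sigma_n$ is nonrandom.*

*Proof.* Let $\pi_{ni}$ be the trace of the form $\|\cdot\|_i^2$ in the coordinates $v$. These leverages have a bounded sum. If $n_1^2/N_2\to0$, their maximum tends to zero, and we put $\mathcal H=\emptyset$.

Otherwise we are in Case A. Pass to a subsequence along which the $l$th largest leverage has a limit $\pi_l$ for every $l$. Since $\pi_{ni}\le Cn_i/n$, a cluster with $\pi_l>0$ has diverging size. For such a cluster, define $O_i$ by $O_iv=n_i^{1/2}\delta_{i2}$. Lemma 2(c), with $A=V=0$, gives
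$$\log R_i=v^TO_i^TW_i-\tfrac12v^TO_i^TG_iO_iv+o_p(1).\tag{A.14}$$
Let $\mathcal H$ contain the $l_n$ clusters of largest leverage, where $l_n$ tends to the number of positive $\pi_l$. If that number is infinite, a diagonal argument lets $l_n$ grow so slowly that three sums over $\mathcal H$ tend to zero in probability:

- the differences between the leverages and their limits;
- the errors in (A.14), for each $v$ in a countable dense set;
- the errors, on bounded sets, in the normal approximations to the conditional characteristic functions of the $W_i$.

In every case, $\max_{i\notin\mathcal H}\pi_{ni}\to0$.

For $i\notin\mathcal H$ we use Le Cam's argument (van der Vaart, 1998, Chapter 7). Put $x_i=R_i^{1/2}-1$ for a bounded nonrandom sequence $v$. Then $\sum_{i\notin\mathcal H}\|\Delta\|_i^3\to0$ and $Ex_i=-d_i^2/2$. By (A.1) and (A.5), $\max|x_i|=o_p(1)$ and
$$2\sum x_i=\sum\partial_\Delta\ell_i(\theta^*)-\tfrac14\sum I_i(\Delta)+o_p(1),\qquad\sum x_i^2=\tfrac14\sum I_i(\Delta)+o_p(1).$$
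Expanding $2\log(1+x_i)$ gives the stated expansion pointwise, with
$$S_n=\sum_{i\notin\mathcal H}\nabla_v\ell_i(\theta^*)+\sum_{i\in\mathcal H}O_i^TW_i,\qquad v^T\Sigma_nv=\sum_{i\notin\mathcal H}I_i(\Delta)+\sum_{i\in\mathcal H}v^TO_i^TG_iO_iv.$$
Both $S_n$ and $\Sigma_n$ are $O_p(1)$, because $E|G_i|\le C$.

Lemmas 1 and 3 give
$$c|v|^2\le\sum_{i\notin\mathcal H}I_i(\Delta)+C\sum_{i\in\mathcal H}\|\Delta\|_i^2.$$
All but a fixed number of the clusters in $\mathcal H$ have total leverage below $c/(2C)$. Each remaining one has $\|\Delta\|_i^2=|O_iv|^2+O(|v|^2/n)$ and $G_i^{-1}=O_p(1)$. Hence $\Sigma_n^{-1}=O_p(1)$.

Condition on $\{u_i:i\in\mathcal H\}$, which determines $\Sigma_n$. The sum over $i\notin\mathcal H$ satisfies Lyapunov's condition by (A.1). So the conditional characteristic function of $S_n$ is $\exp(-t^T\Sigma_nt/2)+o_p(1)$, uniformly for bounded $t$. This proves the normal limit.

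It remains to prove uniformity. The admissible part of $\{|v|\le M\}$ is convex and contains a ball of fixed radius, as in Lemma 5. By (A.2) and (A.4), the derivatives of $\ell$ of orders 1 to 4 have bounded moments under $P_\theta$ there. With $R=\prod_iR_i$, Lemma 4 gives
$$\sup R^{3/4}|\nabla^j\ell|^r=O_p(1),\qquad j=1,2,3.$$
The case $j=1$ says that $R^{3/(4r)}$ has an $O_p(1)$ Lipschitz constant. A finite net then makes the expansion of $R^{3/(4r)}$ uniform. In particular $\inf R\ge1/\xi$, so the expansion of $\ell$ is uniform, and its first three derivatives are uniformly $O_p(1)$. Interpolation between the $C^0$ and $C^3$ norms of the remainder gives convergence in $C^2$. ∎

### A.5 Proof of Theorem 1

Part (a) follows from Lemma 5. For (b), we work on the event of that lemma and let $\epsilon\downarrow0$ at the end.

*Localization.* Suppose that a random $\bar\theta\in U$ satisfies
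$$\ell(\bar\theta)\ge\ell(\theta^*)-o_p(n^{1/2})|\bar\theta-\theta^*|.$$
Since $n|\Delta|^2\le w$, Lemma 5, (A.6) and (A.11) give
$$\|\bar\theta-\theta^*\|_{\mathcal B}\le\xi,\qquad R_i(\bar\theta)\ge1/\xi\ \ (i\in\mathcal T),\qquad R_{\mathcal B}(\bar\theta)\ge1/\xi.\tag{A.15}$$
This applies to $\tilde\theta$. It also applies to $\hat\theta$, because $PL(\hat\theta)\ge PL(\theta^*)$. Indeed, the SCAD penalties on the nonzero effects are eventually constant on $U$, and the ALASSO penalties on them have Lipschitz constant $O(n\lambda)=o(n^{1/2})$. The same comparison, with (a), shows that the total penalty on the zero effects at $\hat\theta$ is at most $\xi$.

*Slopes of the penalty.* For SCAD, $\tau\lambda^2\to\infty$ now forces each zero effect to be estimated below $\lambda$. The slope there is $\tau\lambda\gg N^{1/2}$.

For ALASSO, apply (A.15) to $\tilde\theta$. The slopes for zero random effects and zero fast fixed effects are at least $n\lambda N_2(K)^{1/4}/\xi$. By (5), this dominates $N^{1/2}$ in probability. The slopes for zero slow fixed effects are at least $n\lambda\,n^{1/2}/\xi$. This dominates $n^{1/2}$, because (5) implies $n\lambda\to\infty$.

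*Slopes of the likelihood.* Apply Lemma 4 on $\Omega_M$, with $M$ fixed and $X$ a first derivative of $\ell_{\mathcal B}$. Together with (A.15), it gives
$$|\partial_{\Delta'}\ell_{\mathcal B}(\hat\theta)|\le\xi\|\Delta'\|_{\mathcal B}\quad\text{for all }\Delta'.$$
For $k>q_1$, the derivative $\partial_k^{\rm sc}$ has direction $H=e_ke_k^TD+De_ke_k^T$, where $e_k$ is a unit coordinate vector. Since $D_{kl}^2\le D_{kk}D_{ll}$, at $\hat\theta$ we have
$$\|(0,H)\|_{\mathcal B}^2\le C\hat D_{kk}(\bar N+\bar N_2|\hat D_{22}|)\le\xi N\hat D_{kk}.$$
Add the clusters in $\mathcal T$, using Lemma 2(b) and (A.15). This gives
$$|\partial_k^{\rm sc}\ell(\hat\theta)|\le\xi N^{1/2}\|\hat\gamma_k\|,\qquad|\partial\ell(\hat\theta)/\partial\beta_j|\le\xi N^{1/2}.\tag{A.16}$$

*Sparsity.* Scaling row $k$ changes only its own penalty. If $\hat\gamma_k\ne0$, stationarity requires $\partial_k^{\rm sc}\ell(\hat\theta)$ to equal $\|\hat\gamma_k\|$ times the slope of that penalty. For $k>q_1$ this contradicts (A.16). So $\hat D_{22}=0$. The zero fast fixed effects are estimated as zero by the same argument.

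Since $\hat D_{22}=0$, the last part of Lemma 2(b) improves the bound for slow $\beta_j$ to $\xi n^{1/2}$. So the zero slow fixed effects are also estimated as zero. The nonzero effects do not vanish on $U$. This proves (ii). The additional claim for SCAD follows because its penalty is constant on the true submodel within $U$.

*Rate and normality.* Now $A=V=0$ at $\hat\theta$. By (A.6) and (A.15), $\|\hat\theta-\theta^*\|_i\le\xi$ for $i\in\mathcal T$. With (A.11) and (A.15), this proves (i).

In the coordinates of Case A, the gradient of the penalty is zero for SCAD and $O(n^{1/2}\lambda)=o(1)$ for ALASSO. Lemma 6 therefore gives $\hat v=\Sigma_n^{-1}S_n+o_p(1)$. The observed information in these coordinates is $\Sigma_n+o_p(1)$. A product of upper triangular Cholesky factors is again such a factor, so $\hat F=\{F_1+o_p(1)\}F_0$. Hence
$$\hat F(\hat\theta_{(1)}-\theta^*_{(1)})=F_1^{-T}S_n+o_p(1),$$
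which proves (iii).

*Global maximizers.* If $\log N=o(n)$, then (A.10) gives $\sup_{\Theta\setminus U}\ell\le\ell(\theta^*)-cn$ with probability tending to one. Thus $\tilde\theta\in U$. The penalty at $\theta^*$ is then $o(n)$ for both methods, so $\hat\theta\in U$. Part (c) follows from (b). ∎

### A.6 Proof of Theorem 2

Since $N_2(K)\ge N_2-Kn_1^2$, sufficiency follows from Theorem 1.

*The upper limit for ALASSO.* Assume (i)–(iii), and use Case A. Let $g$ be the gradient at $\theta^*$ of $\sum_jg_j(\theta)/g_j(\theta^*)$, summed over the nonzero effects. Stationarity and Lemma 6 give
$$\Sigma_n\hat v=S_n-n\lambda F_0^{-T}\{g+o_p(1)\}+o_p(1).$$
We have $|F_0^{-1}|\le Cn^{-1/2}$. The direction $\Delta=(0,D^*)$ has $g^T\Delta=q_1/2$ and $\mathcal J(\Delta)=n|D^*|^2$. Hence $|F_0^{-T}g|\asymp n^{-1/2}$.

By (i), $n^{1/2}\lambda$ is bounded. The statistic in (iii) then equals $F_1^{-T}S_n+o_p(1)$ minus a nonrandom vector of exact order $n^{1/2}\lambda$. So (iii) forces $n^{1/2}\lambda\to0$.

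*The lower limits.* Use Case B, along a subsequence with $\Sigma_n\to\Sigma\succ0$. Fix $k$ with $q_1<k\le q$, and let $x$ be the coordinate $N^{1/2}D_{k1}$. For $b>0$, let $v_b$ have $x=b$, have $N_2^{1/2}H_{22}$ equal to the identity on the zero random effects, and have all other coordinates zero.

Because $N_2^{1/2}/N\to0$, the ball of radius $1/4$ about $v_b$ is eventually admissible. The event
$$\mathcal E_b=\{|\Sigma^{-1}S_n-v_b|\le1/4\}$$
has a positive limiting probability.

Let $\theta^\circ$ maximize $\ell$ over the true submodel within $U$. By (A.15), the coordinates of $\tilde\theta$ and $\theta^\circ$ are $O_p(1)$. Let $\Pi$ be the projection onto the true submodel that is orthogonal for the inner product $\Sigma$. By Lemma 6,
$$v^\circ=\Pi\Sigma^{-1}S_n+o_p(1),\qquad\tilde v=\Sigma^{-1}S_n+o_p(1)\ \text{ on }\mathcal E_b.$$
The unit vector $e_x$ is not in the true submodel, so $e_x^T\Sigma(I-\Pi)e_x\ge c$. On $\mathcal E_b$, apart from an event of vanishing probability, it follows that
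$$\tilde D_{kk}\ge\tfrac12N_2^{-1/2},\qquad\frac{\partial\ell(\theta^\circ)}{\partial D_{k1}}\ge(cb-C)N^{1/2},\qquad\ell(\tilde\theta)-\ell(\theta^\circ)\ge cb^2-C.\tag{A.17}$$
The constants do not depend on $b$.

Assume (ii) for SCAD, or (i)–(iii) for ALASSO. In either case $\hat v=v^\circ+o_p(1)$; for ALASSO this uses the upper limit just proved. So (A.17) also holds with $\hat\theta$ in place of $\theta^\circ$.

Perturb $\hat\theta$ by giving random effect $k$ the value $t\,e_1^T\hat D_{11}^{-1}u_{i1}$. Then $D_{k1}=t$, $D_{kk}=O(t^2)$, and no other entry changes, apart from $D_{1k}=t$. Only the penalty on $\gamma_k$ is affected, and $\|\gamma_k\|\le C|t|$. Optimality of $\hat\theta$ therefore bounds $\partial\ell(\hat\theta)/\partial D_{k1}$ by $C$ times the slope of that penalty at zero.

This slope is $\tau\lambda$ for SCAD. By (A.17), it is at most $Cn\lambda N_2^{1/4}$ for ALASSO. These comparisons hold with positive probability, and the tuning values are nonrandom. Since $b$ is arbitrary, we obtain $\tau\lambda\gg N^{1/2}$ and $n\lambda\gg N^{1/2}N_2^{-1/4}=n_e^{1/4}$, respectively.

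Finally, for SCAD, $PL(\hat\theta)\ge PL(\tilde\theta)$ gives $\ell(\tilde\theta)-\ell(\hat\theta)\le C\tau\lambda^2$. The last bound in (A.17) then forces $\tau\lambda^2\to\infty$. ∎

### A.7 Proof of Theorem 3

Each admissible parameter lies in a submodel formed by adding at most $s_0$ effects to the true one. There are at most $(p+q+1)^{s_0}$ such submodels, and their dimensions are bounded. The proof of (A.10) used only (C1) and (C3). A union bound gives, with probability tending to one,
$$\ell(\theta)-\ell(\theta^*)\le C\omega-cn|\theta-\theta^*|^2\quad\text{for all admissible }\theta.\tag{A.18}$$
Since $\omega+\tau\lambda^2=o(n)$, the maximizer is consistent. The penalties on the nonzero effects then agree at $\hat\theta$ and $\theta^*$. It follows that $\ell(\hat\theta)\ge\ell(\theta^*)$, and that the total penalty on the zero effects is at most $C\omega\ll\tau\lambda^2$. So each zero effect is estimated below $\lambda$.

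Within each submodel, write $u_i=\Gamma b_i$ with $b_i$ standard normal. Let $\Gamma$ range over the convex set of square matrices with $\Gamma\Gamma^T\preceq C_0I$. Let $X$ be $N^{-1/2}$ times the derivative of $\ell$ with respect to a regression coefficient or an entry of $\Gamma$. By Lemma 1 and (A.4), every fixed $L^r(P_\theta)$ norm of $\nabla\ell$ and $\nabla X$ is at most $CN^2$.

Differentiation under the integral gives
$$\partial\ell_i/\partial\Gamma_{kl}=E_\theta\{b_{il}\,\partial_k\log L_i(a_i)\mid y_i\}.$$
For a regression coefficient, $b_{il}$ is replaced by a bounded constant.

For normal and binomial responses, $\partial_k\log L_i$ given $b_i$ is centered and sub-Gaussian, with variance parameter $Cn_i$. By Jensen's inequality and independence, for small fixed $|t|$,
$$E_\theta e^{tX}\le\prod_iE\exp\{Ct^2n_i(1+|b_i|^2)/N\}\le C.$$
Apply Lemma 4 to $\cosh(tX)$ with $w=0$ and $t$ smaller still. It gives $E\sup R^{3/4}\cosh^r(tX)\le CN^\alpha$.

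For Poisson responses, every fixed moment of $X$ is bounded, by the Jensen and Marcinkiewicz–Zygmund inequalities. Lemma 4 applied to $X^j$ gives $E\sup R^{3/4}|X|^{jr}\le C_jN^\alpha$, where $\alpha$ does not depend on $j$. We take $j$ large, depending on the exponent in $\omega'$.

Since $R(\hat\theta)\ge1$, Markov's inequality and a union bound give $|X(\hat\theta)|\le C\omega'$ in both cases, with probability tending to one. Thus (A.16) holds with $C\omega'$ in place of $\xi$. The slope $\tau\lambda$ dominates $N^{1/2}\omega'$, and rescaling a nonzero estimate preserves the bound on the model size. The stationarity argument of A.5 therefore sets every zero effect to zero.

Hence $\hat\theta$ maximizes $PL$ over the neighborhood $U$ in the true submodel. Theorem 1(b), applied to that submodel, completes the proof. ∎

### A.8 Proof of Corollary 1

The admissible tuning sequence gives a fit with the true support and $\ell\ge\ell(\theta^*)-o_p(1)$. By (A.10) or (A.18), with probability tending to one, every fit that omits a nonzero effect has $\ell\le\ell(\theta^*)-cn$. Such a fit has a larger value of (3), because $c_n=o(n)$.

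A fit that strictly contains the true model pays at least $c_n$ more. Uniformly over such fits, the gain in log likelihood is $O_p(1)$ by Theorem 1(a) and (A.10). In the setting of Theorem 3 it is at most $C\omega$, by (A.18). In both settings the gain is $o_p(c_n)$. ∎
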